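# An Area Law for Quantized Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections are usually quantized before they are stored. The accuracy of a quantizer is reported as a variance curve: with $k$ projections, a cosine similarity $\rho$ is estimated with mean square error about $V(\rho)/k$. Since one stored code must serve queries at all similarity levels, we ask which curves are possible. We prove that every quantizer with $b$ bits per projection, with any estimator and a full-precision query, satisfies

$$\int_0^1 \frac{2\rho(1-\rho^2)}{(1+\rho^2)^2}\,\frac{d\rho}{V(\rho)}\le b\ln 2 .$$

We find all attainable curves that give equality. They form an infinite-dimensional family, indexed by distributions of bit depths in which negative depths are allowed. For an arbitrary target curve, we determine the required number of bits within a factor of two, and both constants in this comparison are sharp.

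## 1 Introduction

Random projections (RP) shorten data vectors while nearly preserving their inner products [11]. Quantizing the projections saves further space, and both one-bit [3] and multi-bit [13] schemes have been analyzed. In retrieval the query need not be quantized at all [12].

Li and Li [14] studied this asymmetric setting for Lloyd-Max (LM) quantizers. They computed the variances of several estimators as functions of $\rho$, and related these curves to mis-ordering in similarity search. Some of their curves cross, so the better scheme depends on $\rho$. The encoder, however, must act before the query is known. Two questions follow.

- **Question 1: limits.** If any quantizer and any estimator are allowed, how does accuracy at one similarity level restrict accuracy at the others?
- **Question 2: design.** Given a target curve, how many bits does it cost?

The information-theoretic literature gives particular curves and bounds at single levels. Zhang and Berger [19] attain $V=1+\rho^2+(1-\rho^2)/(4^b-1)$; see also [9]. With $B$ bits and unlimited projections, Hadar and Shayevitz [8] attain the asymptotic variance $(1-\rho^2)/(2B\ln2)$. Hadar, Liu, Polyanskiy and Shayevitz [7] prove the local lower bound $(1-|\rho|)^2/(2B\ln 2)$. They attain $(1-\rho^2)^2/(2B\ln2)$ with a code tuned to $\rho$, and observe that it may do poorly elsewhere. For direct quantization of unit vectors in $\mathbb R^d$, the worst-case error is asymptotically $1/((4^b-1)d)$, by Ordentlich and Polyanskiy [15] and Balasubramanian, Bhandari and Kasiviswanathan [2].

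Bounds at single levels cannot answer Question 1. Each point of the tuned curve of [7] is attainable separately, yet the integral in our abstract diverges for that curve.

**Our contributions.**

- In Section 3, we prove the area law. Its Fisher information form holds for every finite $k$, with no error term.
- In Section 4, we determine all curves that attain the law. Their cost is therefore known exactly, and none can be improved at one level without a loss at another.
- In Section 5, we determine the cost of every curve within a factor of two. We also find the exact low-rate cost of a family of curves that the area alone does not explain.
- In Section 6, we compare LM quantization with the optimal curves.

The name follows the area theorems of coding theory [1, 6]. Pettie and Wang [16] compare Fisher information with entropy in a similar spirit, for cardinality sketches.

## 2 Preliminaries

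**Random projections.** Two unit vectors with inner product $\rho$ have Gaussian projections $X,Y\in\mathbb R^k$. The pairs $(X_i,Y_i)$ are i.i.d. standard bivariate normal with correlation $\rho$. Replacing $Y$ by $-Y$ changes the sign of $\rho$, so we take $0<\rho<1$. Throughout,

$$\tau=1-\rho^2,\qquad t=\tau/\rho^2 .$$

**Quantizers and estimators.** A $B$-bit quantizer is any measurable map $q_\omega$ from $\mathbb R^k$ to a set of size at most $2^B$. The seed $\omega$ is independent of $(X,Y)$ and known to the decoder. Write $M=(\omega,q_\omega(X))$. An estimator is any function of $(M,Y)$. This is Scenario 1 of [14] with arbitrary vector quantizers.

The score of $(X,Y)$ and the Fisher information of $(M,Y)$ are

$$S=\frac{k\rho}{\tau}+\frac{X\cdot(Y-\rho X)}{\tau}-\frac{\rho|Y-\rho X|^2}{\tau^2},\qquad J(\rho)=\mathbb E\big(\mathbb E[S\mid M,Y]^2\big). \tag{1}$$

Without quantization, $J=k/V_0$, where $V_0=\tau^2/(1+\rho^2)$. A *curve* is a continuous function $V:(0,1)\to(0,\infty)$ with $V\ge V_0$.

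**Definition 1.** *A curve $V$ is **attainable at rate $b$** if there are quantizers with at most $bk+o(k)$ bits, and estimators $\hat\rho$, such that for every closed interval $K\subset(0,1)$,*

$$\limsup_{k\to\infty}\ k\int_K\mathbb E_\rho(\hat\rho-\rho)^2\,d\rho\le\int_K V. \tag{2}$$

*The **price** $b^*(V)$ is the infimum of these rates.*

Estimators may be biased, and any locally uniform error bound implies (2). By a diagonal argument, it suffices to meet the rate and (2) within every $\epsilon>0$, on every finite family of rational intervals. In particular, a finite price is attained.

**Definition 2.** *The **area** of a curve is*

$$\mathcal A(V)=\frac1{\ln 2}\int_0^1\frac{2\rho(1-\rho^2)}{(1+\rho^2)^2}\,\frac{d\rho}{V(\rho)} .$$

The substitution $s=t/2$ gives, for $G\ge0$,

$$\int_0^1\frac{2\rho(1-\rho^2)}{(1+\rho^2)^2}G(\rho)\,d\rho=\frac12\int_0^\infty\frac{\tau G(\rho)}{(1+s)^2}\,ds. \tag{3}$$

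**Reference curves.** For $D\ge0$, define

$$\psi_D(s)=\frac{(1+s)(1-D)}{s+D},\qquad \Gamma_D(\rho)=\frac{\psi_D(t/2)}{\tau}=\frac{(1-D)(1+\rho^2)}{\tau(\tau+2D\rho^2)} .$$

Both decrease in $D$. For $D<1$, put

$$V_D=\frac1{\Gamma_D}=V_0+\frac{\tau D}{1-D}.$$

Since

$$\frac{\psi_D(s)}{(1+s)^2}=\frac1{s+D}-\frac1{s+1}, \tag{4}$$

we have $\mathcal A(V_D)=\log_4(1/D)$. Every curve has a continuous *distortion profile* $D_V(\rho)\in[0,1)$, defined by $V(\rho)=V_{D_V(\rho)}(\rho)$.

## 3 The Area Law

Let $W$ be a standard Brownian motion in $\mathbb R^k$, independent of $(X,M)$. Put $Y_s=X+W_s$. We may take $Y=\rho Y_t$, which places the queries of all similarity levels on one path. Define

$$\eta_s=\mathbb E[X-W_s/s\mid M,Y_s],\qquad \Psi(s)=\mathbb E|\eta_s|^2 .$$

We need two lemmas. The first restates classical facts [6, 17].

**Lemma 1.** *(Information profile) For every $B$-bit quantizer,*

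$$\frac12\int_0^\infty\frac{\Psi(s)}{(1+s)^2}\,ds\le B\ln2 .$$

*Moreover, $\Psi(s)=k\,\psi_{D(s)}(s)$ for a nondecreasing function $D:(0,\infty)\to[0,1]$.*

**Lemma 2.** *(Smoothed score) Fix $\rho$ and let $g=\mathbb E[S\mid M,Y]$. For $0<s<t$, the vector*

$$\xi_s=\frac{\mathbb E[\,g\,(W_t-W_s)\mid M,X,W_s]}{t-s}$$

*is a function of $(M,Y_s)$. There are numbers $a_\ell\ge0$, independent of $s$, such that*

$$J(\rho)=\sum_{\ell\ge0}a_\ell t^\ell,\qquad \mathbb E|\xi_s|^2=\sum_{\ell\ge1}\ell a_\ell s^{\ell-1},\qquad \mathbb E(\xi_s\cdot\eta_s)=\rho J(\rho).$$

Bounding a time-independent inner product along a diffusion is familiar from thermodynamic uncertainty relations [4]. Here the sharp bound comes from using the single time $s=t/2$.

**Theorem 1.** *(Area law) For every $k$ and every $B$-bit quantizer, $\tau J(\rho)\le\Psi(t/2)$ for all $\rho$, and*

$$\int_0^1\frac{2\rho(1-\rho^2)}{(1+\rho^2)^2}\,J(\rho)\,d\rho\le B\ln 2 .$$

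*Proof.* By Lemma 2 and $\rho^2t=\tau$,

$$\mathbb E|\eta_{t/2}-\rho t\,\xi_{t/2}|^2=\Psi(t/2)-2\tau J+\tau\sum_\ell \ell2^{1-\ell}a_\ell t^\ell .$$

Since $J=\sum a_\ell t^\ell$, this rearranges to

$$\Psi(t/2)-\tau J=\mathbb E|\eta_{t/2}-\rho t\,\xi_{t/2}|^2+\tau\sum_{\ell\ge0}(1-\ell2^{1-\ell})\,a_\ell t^\ell. \tag{5}$$

The coefficient $1-\ell2^{1-\ell}$ vanishes for $\ell=1,2$ and is at least $1/4$ otherwise. Thus $\tau J\le\Psi(t/2)$. Now apply (3) and Lemma 1. $\square$

### 3.1 From Fisher information to mean square errors

**Theorem 2.** *Let $V$ be attainable at rate $b$. There is a nondecreasing $D:(0,\infty)\to[0,1)$ such that $\psi(s)=\psi_{D(s)}(s)$ satisfies, for all $\rho$,*

$$\text{(a) }\ \frac12\int_0^\infty\frac{\psi(s)\,ds}{(1+s)^2}\le b\ln2,\qquad \text{(b) }\ V(\rho)\ge\frac{\tau}{\psi(t/2)},\qquad \text{(c) }\ V(\rho)\ge\rho^2\int_0^t\frac{ds}{\psi(s)} .$$

*In particular, $\mathcal A(V)\le b^*(V)$.*

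**Remark.** *In Scenario 2 of [14], the two vectors are quantized at rates $b_1$ and $b_2$. A decoder holding either vector in full precision can simulate its quantizer. Hence $\mathcal A(V)\le\min(b_1,b_2)$.*

### 3.2 Quantization without random projections

The law also constrains methods that quantize the data vector directly.

**Corollary 1.** *Suppose a randomized scheme stores $bd+o(d)$ bits about a unit vector $u\in\mathbb R^d$. Given a unit query $v$, suppose it estimates $c=\langle u,v\rangle$ with mean square error at most $(U(c)+o(1))/d$. Assume that $U$ is continuous and that the bound is uniform over pairs with $c$ in any compact subset of $(0,1)$. Then $V_0+U$ is attainable at rate $b$. In particular, $\mathcal A(V_0+U)\le b$.*

## 4 Optimal Variance Curves

**Theorem 3.** *(All equality cases) Let $V$ be a curve of finite area. Then $b^*(V)=\mathcal A(V)$ if and only if*

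$$\frac1{V(\rho)}=\int\Gamma_D(\rho)\,d\mu(D) \tag{6}$$

*for a probability measure $\mu$ on $(0,\infty)$ with $\int D\,d\mu\le1$. In that case*

$$b^*(V)=\int\log_4(1/D)\,d\mu(D).$$

**Remark.** *Each such curve is unimprovable at its price. Any other curve lying below it has a larger area, and so costs more bits.*

If $\mu$ is supported on $(0,1]$, formula (6) describes mixed precision: a fraction $d\mu(D)$ of the projections receives $\log_4(1/D)$ bits each. Values $D>1$ have negative bit depth. They arise when the code identifies a subspace on which $X$ has unusually large energy.

One construction covers both cases. The encoder searches a random list of rotations for one that gives $X$ a prescribed energy in each of several blocks. The decoder uses the following lemma. Storing a few statistics of the vector and its code is an idea from [9], also used in DRIVE [18] and RaBitQ [20].

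**Lemma 3.** *(Block estimator) Let $w_1,\dots,w_m>0$ sum to one, let $D_j>0$, and suppose $\alpha=1-\sum w_jD_j>0$. Split the $k$ coordinates into one coordinate, numbered $0$, and blocks $\mathcal B_j$ of sizes $k_j=w_jk+O(1)$. For an orthogonal matrix $O$ depending only on $(X,\omega)$, put*

$$a=(OX)_0/\sqrt k,\qquad e_j=|(OX)_{\mathcal B_j}|^2/k_j .$$

*Suppose that $a=\sqrt\alpha+o(1)$ and $e_j=D_j+o(1)$ outside an event of probability $o(1/k)$. From $Y$, $O$, and these numbers rounded to multiples of $1/k$, one can compute $\hat\rho\in[0,1]$ with*

$$k\,\mathbb E_\rho(\hat\rho-\rho)^2\le\Big(\sum_jw_j\Gamma_{D_j}(\rho)\Big)^{-1}+o(1),$$

*uniformly on compact subsets of $(0,1)$.*

The rounded numbers cost $O(\log k)$ bits and do not affect the rate.

## 5 The Price of an Arbitrary Curve

Theorem 2 contains a monotonicity constraint: a distortion required at one level must be paid for at all higher levels. Accordingly, define

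$$\underline D(\rho)=\inf_{0<r\le\rho}D_V(r),\qquad \underline V(\rho)=V_{\underline D(\rho)}(\rho)\le V(\rho).$$

**Theorem 4.** *For every curve $V$,*

$$\mathcal A(\underline V)\le b^*(V)\le2\,\mathcal A(\underline V).$$

*Neither constant can be improved.*

The upper bound uses the layered binning of Heegard and Berger [10], in which a more similar query decodes more layers.

**Remark.** *Take $U$ constant in Corollary 1. Then $\underline D\le U/(1+U)$, and Theorem 4 gives $U\ge1/(4^b-1)$. This recovers the converse in [2, Theorem 4.3].*

Part (c) of Theorem 2 gives further sharp results. For an integer $p\ge1$, let

$$V^{(p)}(\rho)=\frac{1-\rho^{2p}}{p^2\rho^{2p-2}} .$$

Increasing $p$ moves the accuracy toward high similarities.

**Theorem 5.** *(Hermite curves) For $\lambda\ge p$, we have $\lambda\,b^*(\lambda V^{(p)})\ge1/(2\ln2)$. Equality holds in the limit $\lambda\to\infty$.*

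**Remark.** *The case $p=1$ is the curve of [8]. For $p\ge3$, strict convexity of $(1+s)^{p-1}$ gives $\tau/V^{(p)}<p(1+t/2)^{1-p}$. By (3), $\mathcal A(V^{(p)})<1/(2\ln2)$, so these curves cost strictly more than their area.*

## 6 Numerical Study: One Bit per Projection

Lemma 3 applies to the LM quantizer $Q_b$, with distortion $D_b$. Take $Q_b(X)/|Q_b(X)|$ as row $0$ of $O$, and use one block. The identity $\mathbb E[Q_b(X_1)X_1]=\mathbb E[Q_b(X_1)^2]=1-D_b$ and concentration of i.i.d. sums verify the hypothesis. Thus LM with two stored numbers attains $V_{D_b}$. For $b=1,2,3,4$, the areas are $0.73$, $1.54$, $2.43$ and $3.36$ bits.

Table 1: Variance curves at $b=1$, with $z=(1-\rho^2)/(1+\rho^2)$. Entries are evaluated from the formulas.

| Scheme | $V(\rho)$ | $\rho=0$ | $0.5$ | $0.9$ | $0.99$ | Area |
|---|---|---|---|---|---|---|
| LM, debiased [14] | $\frac\pi2-\rho^2$ | 1.57 | 1.32 | 0.761 | 0.591 | 0.35 |
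| LM, debiased and normalized [14] | $\frac\pi2-\frac52\rho^2+\rho^4$ | 1.57 | 1.01 | 0.202 | 0.0811 | 0.56 |
| LM with Lemma 3 | $\tau(z+\frac\pi2-1)$ | 1.57 | 0.878 | 0.128 | 0.0116 | 0.73 |
| Theorem 3, $\mu=\delta_{1/4}$ | $\tau(z+\frac13)$ | 1.33 | 0.700 | 0.0833 | 0.0068 | 1 |
| Theorem 3, $\mu$ arcsine on $(0,1)$ | $\tau(z+\sqrt z)$ | 2.00 | 1.03 | 0.0815 | 0.0022 | 1 |

- At $\rho=0.99$, Lemma 3 reduces the variance of the normalized LM estimator sevenfold.
- The last two curves are both optimal, and they cross at $\rho^2=0.8$. Above this level, the unequal bit depths do better.

## 7 Conclusion

A bit budget bounds a weighted area under the reciprocal variance curve. We have identified every curve that uses this budget in full, and determined the price of every other curve within a factor of two. The exact price of a general curve remains open. When both vectors are quantized, we prove only the lower bound. Our optimal encoders search exponentially long lists, so efficient versions are a further problem.

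# Supplemental Materials

## A Proofs of Section 3: The Area Law

### A.1 Proof of Lemma 1

The I-MMSE identity [6] states that any square-integrable input $X$ independent of $W$ satisfies

$$I(X;X+W_s)=\frac12\int_s^\infty\mathbb E\big|X-\mathbb E[X\mid X+W_u]\big|^2\,\frac{du}{u^2}.$$

Apply it with and without conditioning on $M$. Since $\mathbb E[X\mid Y_u]=Y_u/(1+u)$,

$$\mathbb E[X\mid M,Y_u]-\mathbb E[X\mid Y_u]=\frac{u}{1+u}\,\eta_u .$$

The two mean square errors therefore differ by $u^2\Psi(u)/(1+u)^2$, and

$$\frac12\int_s^\infty\frac{\Psi(u)\,du}{(1+u)^2}=I(X;Y_s)-I(X;Y_s\mid M)=I(M;Y_s)\le B\ln2 .$$

Letting $s\to0$ proves the first claim.

For the second, put $\varphi_s=\mathbb E[W_s/s\mid M,Y_s]$ and $F(s)=\mathbb E|\varphi_s|^2$. As $\mathbb E(Y_s\cdot\varphi_s)=k$,

$$\eta_s=Y_s-(1+s)\varphi_s,\qquad \Psi(s)=(1+s)^2F(s)-k(1+s). \tag{7}$$

Nonnegativity of $\Psi$ and Jensen's inequality give $k/(1+s)\le F(s)\le k/s$. Thus $D(s)=k/F(s)-s$ lies in $[0,1]$, and $\Psi(s)=k\psi_{D(s)}(s)$.

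Let $u>s$. Given $(M,X,W_u)$, both $W_s/s$ and $(W_u-W_s)/(u-s)$ have mean $W_u/u$. Also, $W_u-W_s$ is independent of $(M,X,W_s)$. Hence, for every real $\theta$,

$$\varphi_u=\mathbb E\Big[\theta\varphi_s+(1-\theta)\frac{W_u-W_s}{u-s}\ \Big|\ M,Y_u\Big].$$

So $F(u)\le\theta^2F(s)+(1-\theta)^2k/(u-s)$. Optimizing $\theta$ gives Stam's inequality $k/F(u)\ge k/F(s)+u-s$, which says that $D(u)\ge D(s)$. $\square$

### A.2 Proof of Lemma 2

The variable $g$ is a function of $M$ and $Y_s+(W_t-W_s)$. Integrating out the increment shows that $\xi_s$ is a function of $(M,Y_s)$.

**Hermite polynomials.** For a multi-index $\beta$, let $h_\beta(w;s)=\prod_i s^{\beta_i/2}\mathrm{He}_{\beta_i}(w_i/\sqrt s)$, where $\mathrm{He}_n$ is the monic probabilists' Hermite polynomial. The processes $h_\beta(W_s;s)$ are orthogonal martingales with second moments $\beta!\,s^{|\beta|}$. They satisfy $\partial_ih_\beta=\beta_ih_{\beta-\mathbf e_i}$.

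Conditionally on $(M,X)$, expand

$$g=\sum_\beta g_\beta(M,X)\,h_\beta(W_t;t),\qquad a_\ell=\sum_{|\beta|=\ell}\beta!\,\mathbb Eg_\beta^2 .$$

Then $J=\mathbb Eg^2=\sum a_\ell t^\ell$. The map $g\mapsto\xi_s$ is bounded on $L^2$ by Bessel's inequality, so we may apply it termwise. Gaussian integration by parts gives

$$\xi_s=\sum_\beta g_\beta\,\nabla h_\beta(W_s;s). \tag{8}$$

Orthogonality yields $\mathbb E|\xi_s|^2=\sum\ell a_\ell s^{\ell-1}$.

Substituting $Y-\rho X=\rho W_t$ in (1), we obtain

$$\rho S=\frac1t\sum_iX_ih_{\mathbf e_i}(W_t;t)-\frac1{t^2}\sum_ih_{2\mathbf e_i}(W_t;t).$$

Therefore

$$\rho J=\rho\,\mathbb E(gS)=\mathbb E\sum_i\big(X_ig_{\mathbf e_i}-2g_{2\mathbf e_i}\big)=\mathbb E\big[\xi_s\cdot(X-W_s/s)\big],$$

where the last step uses (8). Conditioning on $(M,Y_s)$ turns the right side into $\mathbb E(\xi_s\cdot\eta_s)$. $\square$

### A.3 Proof of Theorem 2

Let $J_k$ and $\Psi_k$ belong to the $k$-th quantizer. By Helly's theorem, along a subsequence the profiles of Lemma 1 converge pointwise to a nondecreasing $D$. Then $\Psi_k/k\to\psi$, and Fatou's lemma gives (a).

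Call $\pi$ a *bump* if it is a shifted and rescaled $\cos^2$ probability density, supported on a closed subinterval of $(0,1)$. The density of $(M,Y)$ is an integral of the Gaussian density over a quantization cell, so it is smooth in $\rho$. The van Trees inequality [5] gives

$$\int\pi\,\mathbb E_\rho(\hat\rho-\rho)^2\ge\Big(\int\pi J_k+\int\pi'^2/\pi\Big)^{-1}.$$

Approximating $\pi$ from above by step functions and using (2), we get

$$\liminf_k\int\pi\,\frac{J_k}k\ge\Big(\int\pi V\Big)^{-1}. \tag{9}$$

We have $J_k/k\le1/V_0$, and $\limsup J_k/k\le\psi(t/2)/\tau$ by Theorem 1. Apply the reverse Fatou lemma in (9) and shrink the bump to a point. This gives (b) wherever $D$ is continuous at $t/2$.

Inequality (b) is equivalent to $D(t/2)\le D_V(\rho)$. The left side is nonincreasing in $\rho$ and the right side is continuous, so (b) holds everywhere. In particular $D<1$.

By Lemma 2 and Cauchy-Schwarz, $\rho^2J_k^2\le\Psi_k(s)\,\mathbb E|\xi_s|^2$. Also $\int_0^t\mathbb E|\xi_s|^2ds\le J_k$. Hence

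$$J_k\le\Big(\rho^2\int_0^t\frac{ds}{\Psi_k(s)}\Big)^{-1}.$$

By Fatou's lemma, $\limsup J_k/k\le(\rho^2\int_0^tds/\psi)^{-1}$. The right side is continuous in $\rho$, so (9) gives (c).

Finally, (a), (b) and (3) give $\mathcal A(V)\le b$. $\square$

### A.4 Proof of Corollary 1

Take $k=d$, $u=X/|X|$ and $v=Y/|Y|$. Store also $|X|^2/k$, truncated at $2$ and rounded to precision $1/k$. Clip the scheme's output $\hat c$ to $[-1,1]$, and put $e=\hat c-c$. Since $c$ concentrates exponentially around $\rho$, we have $k\,\mathbb E_\rho e^2\le U(\rho)+o(1)$ locally uniformly.

Let $n=(|X|^2+|Y|^2)/(2k)-1$. Using the stored approximation of $n$, set

$$\hat\rho=\hat c-\frac{\hat c(1-\hat c^2)}{1+\hat c^2}\,n .$$

A Taylor expansion gives $c-\rho=X\cdot Y/k-\rho-\rho n$, up to $O(1/k)$ in $L^2$. By (1),

$$V_0S/k=X\cdot Y/k-\rho-2\rho n/(1+\rho^2).$$

Cauchy-Schwarz and the boundedness of $\hat c$ give $\mathbb E[(\hat c-\rho)^2n^2]=O(k^{-3/2})$. It follows that $\hat\rho-\rho=e+V_0S/k$, up to $o(k^{-1/2})$ in $L^2$.

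Now $\mathbb ES^2=k/V_0$ and $\mathbb E_\rho(eS)=\partial_\rho\mathbb E_\rho e$. For smooth $\pi\ge0$ with compact support in $(0,1)$, integration by parts gives

$$k\int\pi\,\mathbb E_\rho(\hat\rho-\rho)^2\le\int\pi\,(U+V_0)-2\int(\pi V_0)'\,\mathbb E_\rho e+o(1).$$

The middle term is $O(k^{-1/2})$. Letting $\pi$ decrease to $\mathbf 1_K$ proves (2). $\square$

## B Proofs of Section 4: Optimal Variance Curves

### B.1 Proof of Lemma 3

The output will be clipped to $[0,1]$, so the exceptional event contributes $o(1/k)$. Condition on $(X,\omega)$ outside that event. Then $OY=\rho OX+\sqrt\tau Z$ with $Z$ standard normal.

Using the rounded values of $a$ and $e_j$, define

$$r_0=\frac{(OY)_0}{a\sqrt k},\qquad R_j=\frac{|(OY)_{\mathcal B_j}|^2/k_j-1}{e_j-1},\qquad r_j=\sqrt{\max(R_j,0)},$$

omitting blocks with $D_j=1$. The statistics $r_0,R_1,\dots,R_m$ are conditionally independent. Their means are $\rho,\rho^2,\dots,\rho^2$ up to $O(1/k)$, and their fourth central moments are $O(k^{-2})$. Moreover,

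$$k\operatorname{Var}r_0\to\frac\tau\alpha,\qquad k\operatorname{Var}R_j\to\frac{4\rho^2\tau D_j+2\tau^2}{w_j(1-D_j)^2}.$$

Locally uniformly in $\rho$, we have $r_j-\rho=(R_j-\rho^2)/(2\rho)+O((R_j-\rho^2)^2)$. Up to $O(1/k)$ in $L^2$, the errors $r_j-\rho$ are thus independent and centered, with variances $(1+o(1))/(k\gamma_j)$, where

$$\gamma_0=\frac\alpha\tau,\qquad \gamma_j=\frac{2w_j\rho^2(1-D_j)^2}{\tau(\tau+2\rho^2D_j)} .$$

Average the $r_j$ with weights proportional to $\gamma_j$. The normalized weights are Lipschitz in $\rho$ on $[0,1]$. Evaluating them at the clipped $r_0$ instead of $\rho$ therefore changes the result by $O(1/k)$ in $L^2$. The mean square error is $(1+o(1))/(k\sum\gamma_j)$.

Since $\alpha=\sum w_j(1-D_j)$, we have $\sum_{j\ge0}\gamma_j=\sum_{j\ge1}w_j\Gamma_{D_j}$. $\square$

### B.2 Proof of Theorem 3: attainability

Suppose (6) holds. By (3) and (4), $\mathcal A(V)=\int\log_4(1/D)\,d\mu$. Here Tonelli's theorem is applied separately on $D<1$ and $D>1$. The second part is finite because $\int D\,d\mu\le1$.

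First let $\mu=\sum w_j\delta_{D_j}$ have mean less than one, and use the blocks of Lemma 3. For $\Theta$ uniform on the sphere, $(\Theta_0^2,|\Theta_{\mathcal B_1}|^2,\dots,|\Theta_{\mathcal B_m}|^2)$ is Dirichlet with parameters $(1/2,k_1/2,\dots,k_m/2)$. By Stirling's formula, the event

$$\Theta_0>0,\qquad \big||\Theta_{\mathcal B_j}|^2-w_jD_j\big|\le1/k\quad\text{for all }j$$

has probability $P=e^{O(\log k)}\prod_jD_j^{w_jk/2}$.

Let the seed list $\lceil k/P\rceil$ independent Haar rotations. The encoder stores the index of the first $O$ for which $OX/|X|$ lies in this event. One exists with probability at least $1-e^{-k}$. The index costs $k\sum w_j\log_4(1/D_j)+O(\log k)$ bits. Since $|X|^2/k$ concentrates at one, Lemma 3 attains (6).

For general $\mu$, take increasing finite partitions $\mathcal P_n$ that generate the Borel sets. Let $\mu_n$ be the law of $(1-1/n)\,\mathbb E_\mu[D\mid\mathcal P_n]$, for $n\ge2$. It has finite support and mean less than one. By Jensen's inequality, its rate is at most $\mathcal A(V)+o(1)$.

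These variables converge to $D$ in $L^1(\mu)$, and $\Gamma_D(\rho)$ is Lipschitz in $D$, locally uniformly in $\rho$. The corresponding curves thus converge to $V$ locally uniformly, so $b^*(V)\le\mathcal A(V)$. Theorem 2 gives equality. $\square$

### B.3 Proof of Theorem 3: necessity

Suppose $V$ is attained at rate $\mathcal A(V)$, and keep the subsequence of A.3. Parts (a) and (b) of Theorem 2 force $D(t/2)=D_V(\rho)$ almost everywhere. By monotonicity and continuity, this holds everywhere. With $F_k$ as in A.1, the limit $f=\lim F_k/k$ is therefore continuous, and (7) gives

$$\frac1{1+s}\le f(s)\le\frac1s,\qquad \frac\tau{V(\rho)}=(1+s)^2f(s)-(1+s)\quad\text{at }s=t/2. \tag{10}$$

We will show that $f(s)=\int d\mu(D)/(s+D)$.

**Step 1: the deficit vanishes.** Put $\Delta_k=(\Psi_k(t/2)/\tau-J_k)/k\ge0$. By (9) and dominated convergence, every bump satisfies

$$\limsup_k\int\pi\Delta_k\le\int\frac\pi V-\Big(\int\pi V\Big)^{-1}.$$

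The right side is at most the oscillation of $1/V$ on the support of $\pi$. For compact $K\subset(0,1)$, the function $\mathbf 1_K$ is dominated by a finite nonnegative combination of arbitrarily narrow bumps, with total weight at most one. Hence $\int_K\Delta_k\to0$.

Along a further subsequence, $\Delta_k\to0$ almost everywhere. Let $E$ be the dense set of corresponding values of $t$.

**Step 2: the smoothed scores are nearly affine.** Fix $T>0$ and $t_1,\dots,t_m\in E\cap(T,2T)$. Put $s_i=t_i/2<T$, and let $\xi^i_s$ be the vector of Lemma 2 at the level $\rho_i$ corresponding to $t_i$. For $0<s\le T$, define

$$\zeta_s^i=\frac{Y_s-\rho_it_i\,\xi^i_s}{1+s_i}.$$

This is a function of $(M,Y_s)$, with second moment $O(k)$.

At level $\rho_i$, both terms on the right of (5) are $o(k)$. By (7), the first gives

$$\mathbb E|\varphi_{s_i}-\zeta^i_{s_i}|^2=o(k). \tag{11}$$

The second gives $\sum_{\ell\ge3}a_\ell t_i^\ell=o(k)$. Since $T<t_i$, also $\sum_{\ell\ge3}\ell a_\ell s^{\ell-1}=o(k)$ for $s\le T$. Keeping only the terms with $|\beta|\le2$ in (8), we obtain

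$$\mathbb E|\zeta^i_s-p_i-Q_iW_s|^2=o(k). \tag{12}$$

The vector $p_i$ and the matrix $Q_i$ are functions of $(M,X)$ and do not depend on $s$.

**Step 3: a finite representation.** Along a further subsequence, the bounded quantities

$$\mathbb E(p_i\cdot p_j)/k,\qquad \mathbb E\operatorname{tr}(Q_iQ_j^{\mathsf T})/k,\qquad \mathbb E\operatorname{tr}Q_i/k$$

converge to positive semidefinite matrices $A_0,A_1$ and a vector $h$. By (12),

$$\mathbb E(\zeta^i_s\cdot\varphi_s)=\mathbb E(\zeta^i_s\cdot W_s/s)=kh_i+o(k).$$

Thus, for $c\in\mathbb R^m$ and $s\le T$,

$$0\le\lim_k\frac1k\,\mathbb E\Big|\varphi_s-\sum_ic_i\zeta^i_s\Big|^2=f(s)-2c\cdot h+c^{\mathsf T}(A_0+sA_1)c .$$

By (11), equality holds when $s=s_i$ and $c=\mathbf e_i$. Therefore

$$f(s_i)=\sup_c\big[2c\cdot h-c^{\mathsf T}(A_0+s_iA_1)c\big].$$

The supremum is finite, so $h$ is orthogonal to $\ker(A_0+A_1)$. On the orthogonal complement, choose a basis in which the form $A_0+A_1$ is the identity and $A_0$ is diagonal. Maximizing coordinatewise gives

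$$f(s)=\int_{[0,1]}\frac{d\nu(\theta)}{\theta+s(1-\theta)} \tag{13}$$

at $s=s_1,\dots,s_m$, for a finitely supported positive measure $\nu$. Its mass is at most $\max(1,s_1)f(s_1)$.

**Step 4: the full representation.** Let the points $t_i$ run through a dense sequence in $E\cap(T,2T)$. Weak compactness and the continuity of $f$ give one measure for which (13) holds on all of $(T/2,T)$.

The right side of (13) is real analytic on $(0,\infty)$, so the representations from overlapping windows agree everywhere. Hence (13) holds for all $s>0$.

Since $f(s)\le1/s$, there is no atom at $\theta=1$. Substituting $D=\theta/(1-\theta)$ and $d\mu=d\nu/(1-\theta)$ gives $f(s)=\int d\mu(D)/(s+D)$. By (10) and monotone convergence, $\mu$ has mass $\lim_{s\to\infty}sf(s)=1$. Moreover,

$$\int\frac{sD}{s+D}\,d\mu=s\big(1-sf(s)\big)\le\frac s{1+s},$$

so $\int D\,d\mu\le1$. Equations (10) and (4) now give (6). Finiteness of the area excludes an atom at $D=0$. $\square$

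## C Proofs of Section 5: The Price of an Arbitrary Curve

### C.1 Proof of Theorem 4

**Lower bound.** In Theorem 2, $D(t/2)$ is nonincreasing in $\rho$ and at most $D_V(\rho)$. It is therefore at most $\underline D(\rho)$. Part (a) and (3) give $\mathcal A(\underline V)\le b$.

**Upper bound.** Assume $\mathcal A(\underline V)<\infty$, so that $\underline D>0$. Take a grid $\rho_1<\dots<\rho_m$ in $(0,1)$, with corresponding times $t_i$. Put $D_0=1$ and $D_i=\underline D(\rho_i)$, dropping grid points that repeat the previous value. Fix $\epsilon>0$.

We use the fact that, in dimension $k-O(1)$, the cosine between a fixed direction and a uniform one has density $(1-x^2)^{k/2}e^{o(k)}$ at $x\in(0,1)$. Its upper tail has the same exponential order.

*Encoding.* The encoder selects orthonormal vectors $c_1,\dots,c_m$. Let $P_i$ be the projection orthogonal to $c_1,\dots,c_i$, with $P_0$ the identity.

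List $i$ of the seed has $\lceil(D_{i-1}/D_i)^{k/2}e^{\epsilon k}\rceil$ independent Gaussian vectors. They are projected by $P_{i-1}$ and normalized. Let $c_i$ be the first entry whose cosine with $P_{i-1}X$ is within $1/k$ of $\sqrt{1-D_i/D_{i-1}}$. Outside an event of probability $o(1/k)$, all these entries exist, and

$$|P_iX|^2/k=D_i+o(1),\qquad c_i\cdot X/\sqrt k=\sqrt{D_{i-1}-D_i}+o(1).$$

The seed gives each entry of list $i$ an independent uniform label among $\lceil e^{k(R_i+3\epsilon)}\rceil$ values, where

$$R_i=\frac12\ln\frac{1+t_i/D_i}{1+t_i/D_{i-1}} .$$

The encoder stores the label of each $c_i$.

The unit vector proportional to $\sum_{l\le i}\sqrt{D_{l-1}-D_l}\,c_l$ has inner product $\sqrt{k(1-D_i)}\,(1+o(1))$ with $X$. It therefore satisfies Lemma 3, as row $0$ of $O$, with one block and distortion $D_i$. The encoder stores the numbers required by that lemma for each $i$. It also stores the signs of the first $\lceil\sqrt k\rceil$ coordinates.

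*Decoding.* Fix a small $\delta>0$. Averaging $\sqrt{\pi/2}\,\operatorname{sign}(X_l)Y_l$ over the stored signs gives a pilot $\tilde\rho$ that is within $\delta$ of $\rho$ with probability $1-o(1/k)$. The decoder recovers, in order, the $c_i$ with $\rho_i\le\tilde\rho+\delta$. For these layers, $\rho\ge\rho_i-2\delta$.

The cosine of $c_i$ with $P_{i-1}Y$ concentrates at

$$\kappa_i(\rho)=\sqrt{\frac{D_{i-1}-D_i}{D_{i-1}+t}},$$

which increases with $\rho$. The decoder looks for an entry with the stored label and cosine at least $\kappa_i(\rho_i-3\delta)$. The true entry passes with probability $1-o(1/k)$.

The Gaussian vectors of list $i$ are independent of $(Y,c_1,\dots,c_{i-1})$. For small $\delta$, the expected number of entries passing the cosine test is thus at most $e^{k(R_i+2\epsilon)}$. A wrong one has the stored label with probability at most $e^{-\epsilon k}$.

Apply Lemma 3 to the last decoded layer. For $\rho_i\le\rho<\rho_{i+1}$, with $\rho_{m+1}=1$, this gives $V_{D_i}$ except within $2\delta$ of the next grid point. There the error is at most the sum of the errors for two adjacent layers. These intervals contribute $O(\delta)$ to (2).

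*Rate.* Let $\tilde D(t)=D_i$ on $(t_{i+1},t_i]$, with $t_{m+1}=0$, and let $\tilde D=1$ beyond $t_1$. Then $\tilde D\ge\underline D$. Telescoping gives

$$\sum_iR_i=\frac12\int_0^\infty\Big(\frac1{t+\tilde D}-\frac1{t+1}\Big)dt\le\frac12\int_0^\infty\frac{(1-\underline D)\,dt}{(t/2+\underline D)(1+t/2)}=2\,\mathcal A(\underline V)\ln2 .$$

Let $\delta,\epsilon\to0$ and let the grid fill $(0,1)$. The step curves converge to $\underline V\le V$ locally uniformly, which proves the upper bound.

**Sharpness.** Theorem 3 shows that the constant $1$ is sharp. For the constant $2$, parts (a) and (c) of Theorem 2 and Cauchy-Schwarz give

$$V(\rho)\ge\frac{\rho^2t^2}{\int_0^t\psi}\ge\frac{\tau t}{2(1+t)^2\,b^*(V)\ln2}. \tag{14}$$

Choose $D_V=1/2$ for $t\le t_0$. Let it rise linearly to $1-\epsilon$ on $[t_0,t_0+\epsilon]$ and stay constant afterwards. Then $\underline V=V$, and (3) and (4) give

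$$\mathcal A(V)\ln2=t_0/4+O(t_0^2+\epsilon).$$

At $t_0$ we have $\tau/V=1+O(t_0)$, so (14) gives $b^*(V)\ln2\ge t_0/2-O(t_0^2)$. Take $\epsilon=t_0^2\to0$. $\square$

### C.2 Proof of Theorem 5

**Lower bound.** Put $\psi_*(s)=(p/\lambda)(1+s)^{1-p}$, so that $\lambda V^{(p)}=\rho^2\int_0^tds/\psi_*$. If this curve is attainable at rate $b$, Theorem 2(c) gives $\int_0^t1/\psi\le\int_0^t1/\psi_*$ for all $t$.

The weight $w=\psi_*^2/(1+s)^2$ decreases to zero, so it is a mixture of indicators of intervals $[0,t]$. Hence $\int_0^\infty w/\psi\le\int_0^\infty w/\psi_*=1/\lambda$. By Cauchy-Schwarz and Theorem 2(a),

$$\frac1{\lambda^2}=\Big(\int_0^\infty\frac{\psi_*}{(1+s)^2}\Big)^2\le\int_0^\infty\frac{\psi}{(1+s)^2}\int_0^\infty\frac w\psi\le\frac{2b\ln2}{\lambda}.$$

**Upper bound.** Let $H=\mathrm{He}_p/\sqrt{p!}$ and $H_i=H(X_i)$. For small $\gamma>0$, put

$$m=\mathbb E[H_1\tanh(\gamma H_1)]=\gamma+O(\gamma^3),\qquad R=\gamma m-\mathbb E\ln\cosh(\gamma H_1)=\gamma^2/2+O(\gamma^4).$$

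For $\sigma\in\{\pm1\}^k$, write $T=\sum\sigma_iH_i$. Under the law proportional to $e^{\gamma T}$, this sum has mean $\sum H_i\tanh(\gamma H_i)$ and variance at most $\sum H_i^2$.

All moments of $H_1$ are finite. So, outside an event of probability $o(1/k)$, these two sums and $\sum\ln\cosh(\gamma H_i)$ are within $k^{3/4}$ of their expectations. Chebyshev's inequality and a change of measure then show that a uniform $\sigma$ satisfies $|T-km|\le2k^{3/4}$ with probability at least $e^{-kR-o(k)}$.

A random list of $e^{kR+o(k)}$ sign vectors thus contains such a $\sigma$ with probability $1-o(1/k)$. Store its index, and store $T$ rounded to an integer.

Given $(X,\omega)$, the sum $\sum\sigma_iH(Y_i)$ has mean $\rho^pT$. Its conditional variance has expectation $k(1-\rho^{2p})$, and its conditional fourth central moment has expectation $O(k^2)$. Divide this sum by the stored $T$, clip to $[0,1]$, and take the $p$-th root. A Taylor expansion as in B.1 shows that this estimator attains $V^{(p)}/m^2$ at rate $R/\ln2$.

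Every large $\lambda$ equals $m^{-2}$ for some small $\gamma$, and $R/m^2\to1/2$ as $\gamma\to0$. $\square$
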